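# The value of condition monitoring in group maintenance: Sharp rates for a line of dependent components with large set-up costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance; Condition-based group maintenance; Factored Markov decision process; Block replacement; Value of information

## Abstract

We determine how much can be saved by observing components that are maintained in groups. The system is a line of $K$ components with perfect replacement, a crew limit, and a set-up cost $\rho$ for each contiguous group replaced. Degradation may depend arbitrarily on neighbours within a fixed range. We assume that it is irreversible and that unfailed components deteriorate with probability bounded away from zero. We prove that a calendar, which makes no inspections, comes within $O(K/\sqrt\rho)$ per epoch of the optimal policy, uniformly in the discount factor, and that this order is attained. For identical components, under the long-run average criterion and as $K\to\infty$, the saving per component is $O(1/\rho)$. It has exactly this order if the best calendar mixes two replacement periods and a certain variance is nonzero. If one period is strictly best and crews have spare capacity, the saving is $\exp(-(\theta^*+o(1))\rho)$, and we give a formula for $\theta^*\in(0,\infty]$. For identical components, a near-best calendar can be learned from $O(\ln^2K)$ inspections without estimating the dependence structure.

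## 1. Introduction

Two ideas dominate the maintenance of large systems. Group maintenance serves several components in one visit, so that they share a set-up cost (Wildeman et al., 1997). Condition-based maintenance (CBM) lets the observed health of a component decide when it is served (Olde Keizer et al., 2017). The two ideas compete, because components that are served together cannot each be served at the right moment.

Xu et al. (2024) combine them in a factored Markov decision process (FMDP) motivated by railway tracks and production lines. Their model has three kinds of dependence. Degradation is affected by neighbouring components (*stochastic dependence*), each contiguous group costs $\rho$ to visit (*economic dependence*), and crews are limited (*resource dependence*). They propose an approximate planner and an online algorithm that learns the transitions and the range of dependence. The learning guarantee presupposes exact planning, and the optimal policy of a large system is left undescribed. Their experiments show that the number of groups falls as $\rho$ rises.

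This work addresses the question on which the case for such methods rests: how much better is the optimal condition-based policy than a calendar? We answer it for large $\rho$, without assuming that the stochastic dependence is weak or monotone. All results concern a line with perfect replacement that satisfies the wear condition in Assumption 1. The contributions are as follows.

- For non-identical components, the worst-case value of monitoring is of order $\rho^{-1/2}$ per component and epoch. The upper bound holds for every crew limit and discount factor, even against a policy that knows the future.
- For long lines of identical components, the long-run value is $O(1/\rho)$. Under a nondegeneracy condition, this order is exact whenever the best calendar mixes two periods, as a shortage of crews can force it to do.
- Our main result concerns long lines of identical components with spare crews and a unique best period. The long-run value is then exponentially small, and we identify the exact exponent. Optimal policies replace periodically outside an exponentially small fraction of component-epochs.
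- For identical components, we give an online algorithm that meets these upper bounds, up to a term that vanishes per component as $K$ grows. It needs neither a planning oracle nor structure learning.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 treat non-identical and identical components. Section 6 considers learning, Section 7 solves an example, and Section 8 concludes. The proofs are in the appendices.

## 2. Related literature

Two streams of research bear on our results: (i) comparisons of time-based and condition-based maintenance, and (ii) asymptotic analysis of large stochastic systems.

### 2.1. Time-based and condition-based group maintenance

Periodic block replacement is classical (Barlow & Proschan, 1965). For independent machines that share one set-up cost, Okumoto and Elsayed (1983) study a periodic group policy, and Assaf and Shanthikumar (1987) study policies driven by the number of failures. Zhu and Xiang (2021) give structural results and algorithms for multi-component CBM with a shared set-up cost. The benefit of CBM over time-based maintenance is examined numerically by de Jonge et al. (2017). Ganesaraman and Kulkarni (2026) study the gap between block replacement and policies that use component ages. To our knowledge, no rate for the value of monitoring is known when components interact and the policy chooses its own groups.

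### 2.2. Large stochastic systems

Near-optimal policies are known for many independent arms coupled by a budget (Zhang et al., 2025). For restless bandits, Gast et al. (2023) obtain an exponentially small gap under nondegeneracy conditions. Degeneracy plays a similar role here, although our gap is measured against $\rho$ and our components interact. For networked MDPs, Zhang et al. (2023) prove near-optimality of local feedback under entropy regularization and a restriction on the interaction strength.

The closest mathematical precedents are static problems. In a random-field Ising chain with coupling $\rho$, centred fields create domains of length $\rho^2$ (Imry & Ma, 1975). Biased fields give an exponential correction governed by the root of a moment equation (Derrida & Hilhorst, 1983). The same kind of root governs maximal segment scores (Karlin & Dembo, 1992). These problems correspond to a single decision epoch. Ours has an infinite horizon, the decisions change the later randomness, and they must be taken without foresight.

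We borrow several tools: the contour method of Peierls (1936), the counting argument of Kotecký and Preiss (1986), rectangle merging (Aizenman & Lebowitz, 1988), Janson's (2004) use of Hölder's inequality, and mean-zero penalties from information relaxation (Brown et al., 2010).

## 3. The group maintenance problem

### 3.1. Problem description

Components $1,\dots,K$ lie on a line. Each has a state in $\{1,\dots,N\}$, where $N\ge2$ means new and $1$ means failed. At each epoch, at most $A$ components are replaced by new ones. All components then degrade, and a failed component stays failed until it is replaced. This is the model of Xu et al. (2024) with perfect replacement.

### 3.2. Model formulation

At epoch $t\ge1$ the state is $x_t$ and the action is $a_t\in\{0,1\}^K$, with $\sum_k a_t^k\le A$. The state after maintenance is $z_t^k=N$ if $a_t^k=1$, and $z_t^k=x_t^k$ otherwise. The initial vector $z_0$ is known. Given $z_t$, the states $x_{t+1}^k$ are independent, and the law of $x_{t+1}^k$ depends only on the $z_t^j$ with $|j-k|\le\kappa$, where $\kappa\ge1$.

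**Assumption 1 (Wear).** Always $x_{t+1}^k\le z_t^k$. There is $p>0$ such that $\Pr(x_{t+1}^k<z_t^k\mid z_t)\ge p$ whenever $z_t^k>1$.

The degradation probabilities tabulated by Xu et al. (2024) satisfy this with $p=0.1$. The cost at epoch $t$ is
$$\sum_{k=1}^K c^k(x_t^k,a_t^k)+\rho D(a_t),$$
where $c^k\in[0,1]$ and $D(a)$ is the number of *groups*, that is, of maximal intervals on which $a=1$.

We realize the dynamics with independent uniform variables $\omega_t^k$, called the *noise*. The state $x_{t+1}^k$ is the $\omega_t^k$-quantile of its conditional law. The event $\omega_t^k\le p$ is a *shock*, and it lowers the state of any unfailed component. Let $\mathcal F_t$ be generated by the noise before epoch $t$ and by an independent source of randomization. We distinguish three kinds of feasible random action sequences.

- A *policy* has $a_t$ measurable with respect to $\mathcal F_t$. This includes every rule based on exact, noisy or delayed inspections.
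- A *calendar* is independent of the noise.
- A *clairvoyant policy* may depend on all of the noise.

For $0<\gamma<1$, let $J_\gamma$ be $(1-\gamma)$ times the expected discounted cost. Let $J_1$ be the upper limit of the expected average cost. We write $J_\gamma^*$ and $J_\gamma^{\rm cal}$ for the infima over policies and calendars. The *value of monitoring* is $J_\gamma^{\rm cal}-J_\gamma^*$.

The letter $C$ denotes positive constants that never depend on $K$ or $\rho$. In Section 4 and Appendix A they depend only on $N,\kappa,p$. Elsewhere they may also depend on the component model and on other parameters held fixed.

## 4. Non-identical components

**Theorem 1.** *Under Assumption 1, for all $K$, $A$, $z_0$, $\rho\ge1$ and $\gamma\in(0,1]$,*
$$J_\gamma^{\rm cal}-J_\gamma^*\le CK/\sqrt\rho .$$
*The bound remains true if $J_\gamma^*$ is replaced by the infimum over clairvoyant policies. Conversely, for all $\rho\ge1$ and $K\ge7\rho$, there is an instance with independent components, $N=2$, $p=1/2$ and $A=K$ in which $J_1^{\rm cal}-J_1^*\ge K/(C\sqrt\rho)$.*

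The calendar in the proof is simple. One runs the given policy on an independent simulation and applies the resulting actions to the real system. Errors do not accumulate over time, because a group replacement erases the past in its interior and an unattended component eventually fails.

## 5. Identical components

**Assumption 2.** All components have the same cost function $c$. Those with $\kappa<k\le K-\kappa$ have the same transition law as a function of $(z^{k-\kappa},\dots,z^{k+\kappa})$. The line is new at epoch $0$, and $A=\lfloor\alpha K\rfloor$ for a fixed $\alpha\in(0,1]$.

We use the long-run criterion. Let $\Gamma(\rho)$ be any limit point of $(J_1^{\rm cal}-J_1^*)/K$ as $K\to\infty$. All statements hold for every choice of limit point.

### 5.1. Cyclic calendars and scarce crews

A *life* $(k,\tau,m)$ consists of two consecutive replacements of component $k$, at epochs $\tau$ and $\tau+m$. It covers the epochs $\tau+1,\dots,\tau+m$. Consider the infinite line with the common transition law, all new at epoch $\tau$ and then left alone. Let $X_t^{\tau,k}$ be its state at site $k$ and epoch $t$. Put $c_f=c(1,0)$ and
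$$L^k(\tau,m)=\sum_{i=1}^{m-1}c(X^{\tau,k}_{\tau+i},0)+c(X^{\tau,k}_{\tau+m},1),\qquad S(m)=mc_f-\mathbf E L^k(\tau,m).$$
Thus $S(m)$ is the expected saving of a life of length $m$ relative to leaving the component failed. It is bounded, by Assumption 1. If $r_m$ is the number of such lives per component and epoch, the best saving is
$$v(\alpha)=\sup\Big\{\sum_m r_mS(m):\ r\ge0,\ \sum_m r_m\le\alpha,\ \sum_m mr_m\le1\Big\}.\tag{1}$$

A feasible $r$ with finite support defines a *cyclic calendar*. For each $m$ in the support, it reserves $m$ segments of $\lfloor r_mK\rfloor$ consecutive components and replaces them in rotation, one per epoch. The remaining components are never replaced.

For periods $m_1<m_2$, let
$$\phi^k=\mathbf E[L^k(0,m_1)-L^k(0,m_2)\mid\mathcal F_{m_1}],\qquad \sigma^2(m_1,m_2)=\sum_{k\in\mathbb Z}{\rm Cov}(\phi^0,\phi^k).$$
Only finitely many covariances are nonzero. This variance measures how much an inspection at age $m_1$ reveals about the cost of waiting until age $m_2$.

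**Theorem 2.** *Under Assumptions 1 and 2, the following hold for all sufficiently large $\rho$.*

*(a) $J_1^{\rm cal}/K\to c_f-v(\alpha)$ as $K\to\infty$, and $J_1^*\ge K(c_f-v(\alpha))-CK/\rho$ for every $K$. Hence $\Gamma(\rho)\le C/\rho$.*

*(b) If (1) has an optimal solution supported on exactly two periods $m_1<m_2$, and $\sigma^2(m_1,m_2)>0$, then $\Gamma(\rho)\ge1/(C\rho)$.*

When two periods are mixed, some components must wait longer than others. Inspections are then useful for deciding which ones.

### 5.2. Spare crews and the exact exponent

**Assumption 3.** The ratio $S(m)/m$ has a positive maximum $s^*$, attained only at $m=T$, and $\alpha>1/T$.

Now $v(\alpha)=s^*$, attained by $r_T=1/T$. A *block schedule* is a sequence $b:\mathbb Z\to\{0,1\}$ that replaces once every $T$ epochs. An *exception* is a sequence $d$ that differs from a block schedule $b$ at a finite number $j(d)\ge1$ of epochs, the first of which is $t(d)$. Examples are an extra replacement, an omitted replacement, and a temporary change of phase.

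Apply $b$ to every site of the infinite line, and then apply $d$ instead with the same noise. Let $G_d^k$ be the cost $c$ incurred at site $k$ under $b$ minus that under $d$, summed over epochs. Only finitely many epochs contribute. Define
$$\varphi_d^k=\mathbf E[G_d^k\mid\mathcal F_{t(d)}],\qquad \Lambda_d(\theta)=\lim_{\ell\to\infty}\frac1\ell\ln\mathbf E\exp\Big(\theta\sum_{k=1}^{\ell}\varphi_d^k\Big).$$
The *score* $\varphi_d^k$ is a function of the states observed near $k$ at epoch $t(d)$. Finally, put
$$\theta(d)=\sup\{\theta\ge0:\Lambda_d(\theta)\le0\},\qquad \theta^*=\inf_d\ j(d)\,\theta(d).\tag{2}$$
For independent components, $\theta(d)$ is the positive root of $\mathbf E e^{\theta\varphi_d^0}=1$, or $\infty$ if there is none.

**Theorem 3.** *Under Assumptions 1–3, $\theta^*\in(0,\infty]$, and the following hold.*

*(a) With the convention $\ln0=-\infty$,*
$$\lim_{\rho\to\infty}-\frac1\rho\ln\Gamma(\rho)=\theta^* .$$

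*(b) For each $\theta<\theta^*$, all sufficiently large $\rho$ and every $K$, the cyclic calendar with $r_T=1/T$ costs at most $J_1^*+Ke^{-\theta\rho}+2\rho$.*

*(c) For all sufficiently large $\rho$, under any optimal policy, the long-run expected fraction of component-epochs not covered by a life of length $T$ is at most $C(e^{-\rho/C}+\rho/K)$.*

Formula (2) describes how monitoring should be used. One follows the calendar, and applies an exception $d$ to a stretch when its total score exceeds the $j(d)$ extra set-up costs. Such stretches have frequency about $e^{-j(d)\theta(d)\rho}$. The theorem says that no policy improves on these rules at the exponential scale.

The proof of the converse has three main parts. A mean-zero penalty removes the randomness of all lives of length $T$. A contour argument then shows that large departures from periodic replacement are almost never profitable, even with hindsight. Each small departure is an isolated collection of exceptions, and conditioning on the epoch at which it starts gives the exponent.

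The two regimes also produce very different numbers of groups.

**Corollary 1.** *Let $\nu(\rho)$ be any limit point, as $K\to\infty$, of the long-run number of groups per component and epoch under optimal stationary policies. Under the hypotheses of Theorem 2(b), $\nu(\rho)=\Theta(\rho^{-2})$. Under those of Theorem 3, if $\theta^*<\infty$, then $\nu(\rho)=e^{-(\theta^*+o(1))\rho}$.*

## 6. Learning a calendar online

Problem (1) involves the transition law only through the curve $S$. This curve can be estimated by averaging along the line.

**Algorithm 1** (Learning a cyclic calendar). *Input:* $K\ge3$, $\alpha$, $c$.

1. Observe the new line without maintenance for $\bar m=\lceil\ln^2K\rceil$ epochs.
2. For $m\le\bar m$, set $\hat S(m)=mc_f-K^{-1}\sum_k\big[\sum_{i=1}^{m-1}c(x_i^k,0)+c(x_m^k,1)\big]$.
3. Find an optimal vertex $r$ of (1), with $\hat S$ in place of $S$ and periods restricted to $m\le\bar m$.
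4. Follow the cyclic calendar of $r$ from then on.

**Proposition 1.** *Under Assumptions 1 and 2, for sufficiently large $\rho$, the expected long-run cost of Algorithm 1 is at most $J_1^*+C(K/\rho+\sqrt K+\rho)$. If Assumption 3 also holds and $\theta<\theta^*$, then $K/\rho$ can be replaced by $Ke^{-\theta\rho}$ for sufficiently large $\rho$.*

Steps 1–3 take $O(K\ln^2K)$ arithmetic operations. The algorithm uses neither $p$ nor $\kappa$, and it estimates no transition table.

## 7. A worked example

Take $N=2$, independent failures with probability $1/2$ per epoch, and $c(x,a)=\frac34\mathbf 1\{x=1\}+\frac14a$. Then $S(m)=\frac12-\frac34 2^{-m}$, so $T=2$ and $s^*=5/32$.

Suppose first that $\alpha>1/2$. The mean score of an exception is minus the sum of $ms^*-S(m)$ over its lives. This loss equals $1/32$, $1/16$ and $11/64$ for $m=1,3,4$, and is at least $39/128$ for $m\ge5$. The number of lives of odd length in an exception is even.

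If the exception starts with an early replacement, its score equals its mean $\pm3/16$ with equal probabilities. The mean is at most $-1/16$, with equality for a single extra replacement. For that exception $j=1$, and the root equation $e^{\theta/8}+e^{-\theta/4}=2$ gives $e^{\theta/8}=(1+\sqrt5)/2$.

If the exception starts with an omission, the current life has length $3$, $4$ or at least $5$. The range of the score is then at most $3/8$, $9/16$ or $3/4$, and its mean is at most $-3/32$, $-11/64$ or $-39/128$. Hoeffding's lemma gives $\theta(d)\ge8|\text{mean}|/\text{range}^2>4$. Therefore
$$\theta^*=8\ln\frac{1+\sqrt5}{2}\approx3.85 .$$

Suppose instead that $\alpha<1/2$ and $1/\alpha$ is not an integer. The chord of the concave function $S$ through $m_1=\lfloor1/\alpha\rfloor$ and $m_2=m_1+1$ has positive slope and intercept. By linear programming duality, the mixture of these periods that makes both constraints in (1) tight is optimal. The $\phi^k$ are independent and nonconstant, so $\Gamma(\rho)=\Theta(1/\rho)$.

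For the same components, a shortage of crews thus raises the value of monitoring from exponentially small to order $1/\rho$.

## 8. Concluding remarks

On a line with perfect replacement and persistent wear, the value of condition monitoring vanishes as the set-up cost grows. Its rate depends on heterogeneity and crew capacity. Stochastic dependence of fixed range enters through the constants, the variance $\sigma^2$ and the exponent $\theta^*$. The upper bounds also cover imperfect inspections, which Xu et al. (2024) raise as an open direction.

The results have limits. They are asymptotic in $\rho$, and the constants grow as $p$ decreases or $\kappa$ increases. The proofs use both the line geometry and perfect replacement. We have not identified the constant in the $1/\rho$ regime. Nor have we shown that an optimal policy with unlimited crews keeps an arbitrarily long line in one common phase.

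## Appendix A. Proof of Theorem 1

Set $a_t^0=a_t^{K+1}=0$. A *cut* is an edge $\{k,k+1\}$ together with an epoch $t$ at which $a_t^k\ne a_t^{k+1}$. There are $2D(a_t)$ cuts at epoch $t$. Let $\tau(k,t)$ be the last epoch before $t$ at which $k$ was replaced, or $0$ if there is none.

For $\tau\ge1$, let $X^\tau$ be the line that is all new at epoch $\tau$ and then left alone. Let $X^0$ be the unattended line started from $z_0$. All these processes use the same noise as the real system. For identical components we may instead take $X^\tau$, $\tau\ge1$, on the infinite line, as in Section 5. The lemmas hold for both choices. Put $q_m=\Pr({\rm Bin}(m,p)<N-1)\le Ce^{-m/C}$.

**Lemma 1.** *Let $\tau=\tau(k,t)$ and $m=t-\tau$. If $x_t^k\ne X_t^{\tau,k}$, then during the epochs $\tau,\dots,t-1$:*

*(i) component $k$ suffers fewer than $N-1$ shocks; and*

*(ii) there is a cut whose edge lies in $[k-\kappa m,k+\kappa m]$.*

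**Proof.** If (i) fails, both states equal $1$. If (ii) fails, every site of the window receives the same actions as $k$ during these epochs. Influence travels at most $\kappa$ sites per epoch, so the states agree. When $\tau\ge1$, the absence of a cut at epoch $\tau$ also places the window inside $[1,K]$, which covers the infinite-line choice. □

**Lemma 2.** *Write $\xi(I)=\sum_{k\in I}\xi_k$, and suppose that $\|\xi(I)\|_4\le\sigma\sqrt{|I|}$ for every interval $I\subset[1,K]$. For each real $n\ge1$ there is a random variable $R$ with $\mathbf ER\le C\sigma K/\sqrt n$ such that, for all families $\mathcal I$ of disjoint intervals,*
$$\sum_{I\in\mathcal I}|\xi(I)|\le C\sigma\sqrt n\,|\mathcal I|+R .$$

**Proof.** We may assume $\sigma>0$. Let $2^J\le n<2^{J+1}$. Every interval splits into dyadic intervals of length $2^J$ and at most two dyadic intervals of each length $2^j$, $j<J$. Put $\lambda_j=\sigma2^{J/2-(J-j)/6}$ and
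$$R=\sum_{|Q|=2^J}|\xi(Q)|+\sum_{j<J}\ \sum_{|Q|=2^j}(|\xi(Q)|-\lambda_j)_+ ,$$
where $Q$ ranges over dyadic subintervals of $[1,K]$. The inequality holds because $2\sum_j\lambda_j\le C\sigma\sqrt n$. The first sum has mean at most $\sigma K2^{-J/2}$. Since $(|y|-\lambda)_+\le y^4/\lambda^3$, level $j$ has mean at most $K2^{-j}\sigma^44^j/\lambda_j^3=\sigma K2^{-J/2-(J-j)/2}$. Summing over $j$ finishes the proof. □

Let $\bar c^k(\tau,t,i)=\mathbf Ec^k(X_t^{\tau,k},i)$ and $M_t=\sum_k\bar c^k(\tau(k,t),t,a_t^k)$. The quantity $M_t$ depends only on the action sequence.

**Lemma 3.** *There are $w_0,w_1,\ldots\ge0$ with $1\le W:=\sum_iw_i\le C$ such that, for every clairvoyant policy, every $t$ and every $n\ge1$,*
$$\Big|\mathbf E\sum_kc^k(x_t^k,a_t^k)-\mathbf EM_t\Big|\le\sqrt n\sum_{u=1}^tw_{t-u}\mathbf ED(a_u)+\frac{CK}{\sqrt n}.$$
*For a calendar, the right side can be replaced by $\sum_{u=1}^t w_{t-u}\mathbf ED(a_u)$.*

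**Proof.** Fix $1\le m\le t$ and put $\tau=t-m$. Let $n_m$ be the number of cuts in the epochs $\max(\tau,1),\dots,t$.

For $i\in\{0,1\}$, put $\xi_k=c^k(X_t^{\tau,k},i)-\bar c^k(\tau,t,i)$. Since $X_t^{\tau,k}=1$ outside an event of probability $q_m$, we have $\|\xi_k\|_4\le2q_m^{1/4}$. The $\xi_k$ are independent within each residue class modulo $2\kappa m+1$. Hence Lemma 2 applies with $\sigma_m=Cmq_m^{1/4}$.

If $(\tau,i)\ne(0,0)$, each maximal interval of $\{k:\tau(k,t)=\tau,\ a_t^k=i\}$ begins at one of the $n_m$ cuts. If $(\tau,i)=(0,0)$, this is true of the complementary set, and the sum over the whole line has mean zero. In both cases, the expected sum of $\xi_k$ over the set is bounded in absolute value by
$$C\sigma_m\big(\sqrt n\,\mathbf En_m+K/\sqrt n\big).\tag{A.1}$$

It remains to count the $k$ with $\tau(k,t)=\tau$ and $x_t^k\ne X_t^{\tau,k}$. By Lemma 1(ii), they lie in a union of at most $n_m$ intervals of total length at most $2\kappa mn_m$. The events in Lemma 1(i) are independent across $k$ and have probability $q_m$. Applying Lemma 2 to their centred indicators bounds the expected count by $2\kappa mq_m\mathbf En_m$ plus (A.1).

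Sum over $m$. Since $\sigma_m$ and $mq_m$ decay exponentially, so do the resulting coefficients $w_i$. For a calendar, the sets are independent of the noise, so all centred sums have mean zero. □

**Proof of Theorem 1.** Given a clairvoyant policy $\pi$, let $\pi'$ be an independent copy of its action sequence. Then $\pi'$ is a feasible calendar with the same $\mathbf EM_t$ and $\mathbf ED(a_t)$. Apply Lemma 3 to both with $n=\rho$, and take discounted or ordinary averages over $t$. The average number of groups is at most the average cost divided by $\rho$, so
$$J_\gamma(\pi')\le(1+2W/\sqrt\rho)\,J_\gamma(\pi)+CK/\sqrt\rho .$$
Doing nothing costs at most $K$, so we may assume $J_\gamma(\pi)\le K$. This gives the upper bound.

For the converse, start from a new line, and let $\ell=\lceil4\rho\rceil$ and $h=4\rho/\ell$. Alternate *sections* of $\ell$ components having cost $h\mathbf 1\{x=1\}$ with gaps of $\lceil\rho\rceil$ components having cost $a$. Leftover components also have cost $a$. There are at least $K/(14\rho)$ sections.

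A group that meets $i$ sections covers $i-1$ gaps, so it costs at least $i\rho$. Suppose a calendar visits a section at two consecutive times $m$ epochs apart. The expected cost attributable to that interval is at least
$$\rho+4\rho\sum_{i=1}^m(1-2^{-i})=\rho(4m-3+2^{2-m})\ge3\rho m .$$
A final unfinished interval satisfies the same bound less $\rho$. Every calendar therefore costs at least $3\rho$ per section and epoch.

Now replace each section as a whole, as follows. One epoch after a replacement, count its working components $Y\sim{\rm Bin}(\ell,1/2)$. Replace at once if $Y\le\ell/2$, and one epoch later otherwise. The expected cycle cost minus $3\rho$ times the expected cycle length is $-\frac h2\mathbf E(Y-\ell/2)_+\le-\sqrt\rho/C$. Cycles last at most two epochs, so the renewal-reward theorem gives the claim. □

## Appendix B. Proof of Theorem 2

*Part (a).* Over the epochs $1,\dots,H$, each completed life with $\tau\ge1$ and length $m$ contributes $mc_f-S(m)$ to $\sum_tM_t$. The initial and final pieces of a component's history contribute their lengths times $c_f$, up to an error $C$. The numbers of completed lives, divided by $KH$, are feasible in (1). Hence
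$$\sum_{t\le H}M_t\ge KH(c_f-v(\alpha))-CK .$$
Let $\rho\ge W$. Lemma 3 gives $J_1^{\rm cal}\ge K(c_f-v(\alpha))$. With $\sqrt n=\rho/W$, it also gives the stated bound on $J_1^*$.

Conversely, from any initial state, Lemma 3 shows that the cyclic calendar of $r$ costs at most
$$K\Big(c_f-\sum_mr_mS(m)\Big)+(\rho+C)\,|{\rm supp}\,r| .\tag{B.1}$$
Finitely supported $r$ approach the supremum in (1), which proves the limit.

*Part (b).* Divide the line into sections of length $\ell$, each replaced only as a whole, and put $n_i=\lfloor r_{m_i}K/\ell\rfloor$. At each epoch we replace a *cohort* of $n_1+n_2$ sections. Of these, $n_1$ are next replaced at age $m_1$ and $n_2$ at age $m_2$. Thus the cohort of epoch $t$ takes $n_i$ sections from that of epoch $t-m_i$, or unused sections if $t\le m_i$. This needs $m_1n_1+m_2n_2\le K/\ell$ sections and always respects the crew limit.

In each cohort, form $\min(n_1,n_2)$ disjoint pairs. Each pair will receive one life of each length. The lengths for unpaired sections are fixed in advance.

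Call a component *interior* if it is more than $\kappa m_2$ from the ends of its section. During the life, its states agree with the infinite-line process. Let $\Phi$ be the sum, over the interior of a section, of $\phi^k$ shifted to the start of the life. It can be computed from the states observed at age $m_1$, and it depends only on noise within the section. The values $\Phi,\Phi'$ in a pair are therefore independent and identically distributed.

Give the longer life to the section with the larger value. Relative to a fixed assignment, the interior components save $\mathbf E|\Phi-\Phi'|/2$. By finite dependence, $\Delta=\Phi-\Phi'$ satisfies $\mathbf E\Delta^2=2\sigma^2\ell+O(1)$ and $\mathbf E\Delta^4=O(\ell^2)$. Hölder's inequality gives
$$\mathbf E|\Delta|\ge(\mathbf E\Delta^2)^{3/2}/(\mathbf E\Delta^4)^{1/2}\ge\sqrt\ell/C$$
for large $\ell$. The set-up cost and the non-interior components add at most $\rho+C$ per life of a section. Hence
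$$\limsup_{K\to\infty}\frac{J_1^*}K\le c_f-v(\alpha)-\frac1{C\sqrt\ell}+\frac{\rho+C}{\ell}.$$
Choosing $\ell$ to be a sufficiently large multiple of $\rho^2$, rounded up, proves (b). □

## Appendix C. Proof of Theorem 3

### C.1. Reduced costs and scores

Put $g=c_f-s^*=\mathbf EL^k(\tau,T)/T\ge0$ and
$$\zeta^k(\tau,m)=L^k(\tau,m)-L^k(\tau,T)-g(m-T).$$
This vanishes for $m=T$. Call a life *irregular* if $m\ne T$. Then $\mathbf E\zeta^k(\tau,m)=ms^*-S(m)>0$.

Let $F=F(k,\tau)$ be the number of epochs, starting at $\tau$, that $k$ needs to suffer $N-1$ shocks. The cost of a life, in either the real or the infinite-line process, is at least $mc_f-\min(F,m)$. Fix an integer $m_0\ge T$ with $m_0s^*/2\ge2\mathbf EF+T$, and define
$$\underline\zeta^k(\tau,m)=\begin{cases}\zeta^k(\tau,m),&m\le m_0,\\ ms^*-\min(F,m)-T,&m>m_0.\end{cases}$$
Then $\underline\zeta\le\zeta$.

**Lemma 4.** *There are $\beta,\mu>0$ with the following property. Consider any finite set of irregular lives in which lives of the same component cover disjoint epochs. If their total length is $s$, then*
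$$\mathbf E\exp\Big(-\beta\sum\underline\zeta\Big)\le e^{-2\beta\mu s}.$$

**Proof.** For $m\le m_0$, the variable $\underline\zeta$ is bounded and has positive mean. For $m>m_0$, we use $\mathbf Ee^{\beta_0F}\le e^{2\beta_0\mathbf EF}$, valid for small $\beta_0>0$. Together these give $\beta_0,\mu>0$ such that $\mathbf Ee^{-\beta_0\underline\zeta}\le e^{-2\beta_0\mu m}$ for every irregular life.

Colour the lives with $m\le m_0$ by $(k\bmod(2\kappa m_0+1),\ \tau\bmod m_0)$. Give all longer lives one further colour. Lives of the same colour depend on disjoint noise. If there are $\chi$ colours, Hölder's inequality proves the claim with $\beta=\beta_0/\chi$. □

For an exception $d$, let $Z_d^k=-\sum\zeta^k(\tau,m)$, summed over the lives of $d$. We claim that
$$\varphi_d^k=\mathbf E[Z_d^k\mid\mathcal F_{t(d)}].\tag{C.1}$$
Consider the interval from the last block replacement before $t(d)$ to a block replacement after the last difference. On this interval, $G_d^k-Z_d^k$ is the sum of $L^k(\tau,T)-gT$ over the starts of lives of $b$, minus the same sum for $d$. The first start is common to both. All others are at or after $t(d)$, so their terms have conditional mean zero. This proves (C.1). Every exception has an irregular life, so $\mathbf E\varphi_d^k<0$.

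The sequence $(\varphi_d^k)_k$ is stationary, bounded and finitely dependent. Deleting boundedly many terms makes the sums over two adjacent intervals independent. Their log-moment generating functions are therefore additive up to a bounded error, and Fekete's lemma gives
$$\Big|\ln\mathbf E\exp\Big(\theta\sum_{k=1}^\ell\varphi_d^k\Big)-\ell\Lambda_d(\theta)\Big|\le C_{d,\theta}.\tag{C.2}$$
By (C.1), Jensen's inequality and Lemma 4, $\Lambda_d(\beta)\le0$. Thus $\theta^*\ge\beta>0$. By convexity, $\Lambda_d\le0$ on $[0,\theta(d))$.

### C.2. Attaining the exponent

Fix $d$ with $\theta(d)<\infty$, and fix $\theta>\theta(d)$. Let $R_0$ be the dependence range of the scores. Divide the sites into blocks of length $B$. Let $Y_i$ be the total score of the first $B-R_0$ sites of block $i$, minus $R_0\|\varphi_d^0\|_\infty$.

The $Y_i$ are independent, identically distributed lower bounds on the block scores, and they have negative mean. Since $\Lambda_d(\theta)>0$, (C.2) gives $\mathbf Ee^{\theta Y_1}>1$ for large $B$. Hence $\mathbf Ee^{\theta_0Y_1}=1$ for some $\theta_0\in(0,\theta)$.

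Under the law tilted by $e^{\theta_0Y_i}$, the mean $\bar y$ is positive. By the central limit theorem, the sum of $\lceil y/\bar y\rceil$ tilted variables lies in $[y,y+\sqrt y]$ with probability at least $1/C$ for large $y$. Undoing the tilt, we find $\ell=O(y)$ such that
$$\Pr\Big(\sum_{k=1}^\ell\varphi_d^k\ge y\Big)\ge C^{-1}e^{-\theta_0(y+\sqrt y)}.\tag{C.3}$$

Start from the cyclic calendar with $r_T=1/T$, and consider one of its segments. Divide time into windows of a fixed length $P$ that begin and end with a replacement of this segment. Choose $P$ so that the differing epochs of a translate of $d$ lie strictly inside each window. Put $R=\kappa P$ and $y=j(d)\rho+4RP+1$.

In the segment, choose stretches of length $\ell+2R$, separated from each other and from its ends by at least $2R$ sites. Keep their total length below $(\alpha-1/T)K-1$. For large $K$ there is room for $K/(C\rho)$ stretches. In each window, at the first differing epoch, apply the exception to every stretch whose middle $\ell$ sites have total score at least $y$. This is a feasible policy.

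On such a stretch, the conditional expected saving of the middle sites is at least $y$. At most $4R$ other sites are affected, each by at most $P$. At most $j(d)$ groups are added. The net expected saving is thus at least $1$.

By (C.3) and Theorem 2(a), $\Gamma(\rho)\ge e^{-j(d)\theta\rho}$ for large $\rho$. Taking the infimum over $d$ and $\theta$,
$$\limsup_{\rho\to\infty}-\rho^{-1}\ln\Gamma(\rho)\le\theta^*.\tag{C.4}$$

### C.3. A lower bound on the cost of every policy

Fix $0<\theta<\theta^*$. We prove that, for large $\rho$ and all $K$,
$$J_1^*\ge Kg-Ke^{-\theta\rho}-1.\tag{C.5}$$
Choose $\theta'<\theta^*$ and $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)\theta'>\theta$. The crew limit is not used.

***Step 1. Removing the regular lives.*** Take any policy and a horizon $H$. Regard epoch $0$ as a replacement of the whole line, and change the action at epoch $H$ to such a replacement. This changes the total cost by at most $K+2\rho$. Every component-epoch is now covered by a life, and Lemma 1 holds with the infinite-line process for $\tau=0$ as well. Let $\mathcal N$ be the number of cuts in epochs $0,\dots,H$.

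The variable $L^k(\tau,T)-gT$ has mean zero and is independent of $a_\tau^k$. Its sum over all lives therefore has mean zero. Let $\tilde\zeta$ be defined like $\zeta$, with the real cost of the life in place of $L^k(\tau,m)$. Then
$$\mathbf E[\text{total cost}]-KHg\ \ge\ \mathbf E\Big[\sum_{\rm lives}\tilde\zeta+\frac\rho2\mathcal N\Big]-K-2\rho.\tag{C.6}$$
For $m>m_0$ we have $\tilde\zeta\ge\underline\zeta$. For any fixed $\hat m$, Lemma 1 attributes each discrepancy in a life of length at most $\hat m$ to a cut, with at most $2\kappa\hat m$ lives per cut. Hence
$$\sum_{{\rm lives}:\ m\le\hat m}|\tilde\zeta-\zeta|\le2\kappa\hat m^2\mathcal N.\tag{C.7}$$

***Step 2. Counting clusters.*** A *brick* is a maximal interval $I$ of components that share an irregular life $(\tau,m)$. It has support $I\times[\tau,\tau+m]$ and size $m|I|$. A cut has support $\{k,k+1\}\times\{t\}$ and size $1$. Bricks and cuts are called *objects*, and $|o|$ denotes the size of an object $o$. Two objects are *linked* if their supports are within sup-distance $\rho^2$. A *cluster* is a connected component for this relation.

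By maximality, the support of each brick meets that of a cut. Each cut meets at most three bricks. A cluster $\mathcal C$ with $n$ cuts and total brick size $s$ therefore has weight
$$\|\mathcal C\|:=\sum_{o\in\mathcal C}(\rho+|o|)\le5n\rho+s .$$
For each set $\mathcal C$ that is a cluster of some action sequence, define the following function of the noise:
$$\Pi(\mathcal C)=\Big(\mu s-\sum_{\text{lives in }\mathcal C}\underline\zeta-\frac{\rho n}4\Big)_+ .$$
Since $y_+\le e^{\beta y}/\beta$, Lemma 4 gives $\mathbf E\Pi(\mathcal C)\le\beta^{-1}e^{-3\eta\|\mathcal C\|}$, where $\eta=\min(\beta\mu/3,\beta/60)$.

For large $\rho$, the sum over all finite connected sets of possible objects that contain a given object $o$ satisfies
$$\sum_{\mathcal C\ni o}e^{-2\eta\|\mathcal C\|}\le e^{-2\eta\rho-\eta|o|}.$$
We prove this by induction on the largest cardinality allowed. Removing $o$ leaves connected pieces, each containing a different object $o'$ linked to $o$. The sum is thus at most
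$$e^{-2\eta(\rho+|o|)}\exp\Big(\sum_{o'\text{ linked to }o}e^{-2\eta\rho-\eta|o'|}\Big).$$
At most $C\rho^4|o|i^2$ possible objects of size $i$ are linked to $o$. The inner sum is then at most $C\rho^4e^{-2\eta\rho}|o|\le\eta|o|$, which completes the induction.

Consequently, for every possible cut $o$ and every $M\ge0$,
$$\sum_{\mathcal C\ni o,\ \|\mathcal C\|>M\rho}\mathbf E\Pi(\mathcal C)\le Ce^{-(M+2)\eta\rho}.\tag{C.8}$$
Fix an integer $M$ with $M\eta>\theta$. Call a cluster *light* if $\|\mathcal C\|\le M\rho$ and none of its cuts is within $2\rho^2$ of the boundary of $[1,K]\times[0,H]$. Call it *heavy* otherwise. For a heavy cluster we use
$$\sum_{\text{lives in }\mathcal C}\underline\zeta+(1-\varepsilon)\frac{\rho n}2\ \ge\ \mu s-\Pi(\mathcal C).\tag{C.9}$$

***Step 3. Light clusters consist of exceptions.*** A light cluster has at most $M$ objects, of total size at most $M\rho$. Start with each object as a separate *patch*. Merge two patches whenever their bounding rectangles, enlarged by $T$ on every side, intersect. Continue until no merger is possible.

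The width of a final patch is at most the sum of the widths of its objects plus $2TM$. The same holds for heights. Let $Q=[k_1,k_2]\times[t_1,t_2]$ be its bounding rectangle, and let $Q^+$ be the enlargement. The diameter of $Q^+$ is at most $C_1\rho<\rho^2$, for a constant $C_1$ and large $\rho$. Every patch contains a cut. Hence $Q^+$ lies inside $[1,K]\times[0,H]$ and meets no object outside the patch.

Columns $k_1-1$ and $k_2+1$ meet no irregular life in $Q^+$, so each follows a block schedule there. In the $T$ rows below $Q$ and the $T$ rows above it, there is no cut, so all columns agree. The actions on $Q^+\setminus Q$ therefore equal a single block schedule $b$.

For $k\in[k_1,k_2]$, let $d^k$ equal $a^k$ on $[t_1,t_2]$ and equal $b$ elsewhere. Each of the two bands of $T$ rows contains a replacement. Thus the irregular lives of $d^k$ are exactly the lives of the patch in column $k$.

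Let the patch have $n\le M$ cuts. Every epoch at which $d^k\ne b$ carries at least two of them, so
$$2j(d^k)\le n\qquad\text{whenever }d^k\ne b.\tag{C.10}$$
A life of length $m$ omits at least $\lfloor(m-1)/T\rfloor$ block replacements. All lives in the patch therefore have $m\le(M+1)T$. It follows that the height of $Q$ is at most a constant $h$, independent of $\rho$.

The map $k\mapsto d^k$ changes only across edges that carry a cut, so it has at most $M+1$ intervals of constancy. Choose an earliest cut $o$ of the patch, at epoch $u$, as its *root*. Each $d^k\ne b$ belongs to the set $\mathcal D_u$ of exceptions whose differing epochs lie in $[u,u+h]$. This set has at most $T2^{h+1}$ elements.

***Step 4. Conditioning at the root.*** For every possible cut $o$ at epoch $u$, we define two functions of the noise. All intervals in this step lie within distance $C_1\rho$ of $o$. For $d\in\mathcal D_u$, put
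$$\psi_d^k=\mathbf E[Z_d^k\mid\mathcal F_u]=\mathbf E[\varphi_d^k\mid\mathcal F_u],$$
where the second equality follows from (C.1) and $u\le t(d)$. First, let
$$V_o=\max_{d\in\mathcal D_u,\ I}\Big|\sum_{k\in I}(Z_d^k-\psi_d^k)\Big| .$$
Given $\mathcal F_u$, the summands are centred, bounded and finitely dependent, with constants independent of $\rho$. Splitting them into residue classes and applying Doob's inequality gives $\mathbf E[V_o\mid\mathcal F_u]\le C\sqrt\rho$. Whether $o$ is a cut is $\mathcal F_u$-measurable. Therefore
$$\mathbf E\sum_{\text{cuts }o}V_o\le C\sqrt\rho\ \mathbf E\mathcal N.\tag{C.11}$$

Second, let
$$U_o=\max\Big(\sum_i\sum_{k\in I_i}\psi_{d_i}^k-(1-\varepsilon)\frac{\rho n}2\Big)_+ .$$
The maximum is over $1\le n\le M$, families of at most $M+1$ disjoint intervals $I_i$, and exceptions $d_i\in\mathcal D_u$ with $2j(d_i)\le n$. There are at most $C\rho^{2M+2}$ choices.

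For one such choice, set $\lambda=2\theta'/n$. By (2), $\lambda\le\theta'/j(d_i)<\theta(d_i)$, so $\Lambda_{d_i}(\lambda)\le0$. Deleting boundedly many sites from each interval makes their total scores independent. Jensen's inequality and (C.2) now give
$$\mathbf E\exp\Big(\lambda\sum_i\sum_{k\in I_i}\psi_{d_i}^k\Big)\le\mathbf E\exp\Big(\lambda\sum_i\sum_{k\in I_i}\varphi_{d_i}^k\Big)\le C .$$
Using $y_+\le e^{\lambda y}/\lambda$ and summing over the choices,
$$\mathbf EU_o\le C\rho^{2M+2}e^{-(1-\varepsilon)\theta'\rho}.\tag{C.12}$$
By Step 3, and in particular (C.10), a patch with root $o$ and $n$ cuts satisfies
$$\sum_{\text{lives in the patch}}\zeta+(1-\varepsilon)\frac{\rho n}2\ \ge\ -U_o-(M+1)V_o.\tag{C.13}$$

***Step 5. Summation.*** In (C.6), apply (C.7) with $\hat m=\max\{m_0,(M+1)T\}$. Use (C.9) for heavy clusters and (C.13) for the patches of light clusters. By (C.8), (C.11) and (C.12),
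$$\begin{aligned}\mathbf E[\text{total cost}]-KHg\ \ge\ &\Big(\frac{\varepsilon\rho}2-C\sqrt\rho\Big)\mathbf E\mathcal N-CKH\Big(e^{-M\eta\rho}+\rho^{2M+2}e^{-(1-\varepsilon)\theta'\rho}\Big)\\&-C\rho^2(K+H)e^{-2\eta\rho}-K-2\rho .\end{aligned}$$
The third term accounts for clusters near the boundary. For large $\rho$, the coefficient of $\mathbf E\mathcal N$ is nonnegative. Dividing by $H$ and letting $H\to\infty$ proves (C.5).

By (B.1), the cyclic calendar with $r_T=1/T$ costs at most $Kg+\rho+C$. Together with (C.5), this proves (b). Letting $K\to\infty$ gives $\Gamma(\rho)\le e^{-\theta\rho}$, which with (C.4) proves (a).

For (c), take $\hat m=m_0$, apply (C.9) to every cluster, and keep the terms $\mu s$. Let $\Sigma$ be the total length of the irregular lives. Then (C.8) with $M=0$ gives
$$\mu\,\mathbf E\Sigma\le\mathbf E[\text{total cost}]-KHg+CKHe^{-2\eta\rho}+K+2\rho .$$
An optimal policy has long-run cost at most $Kg+\rho+C$. The forced replacement at epoch $H$ creates lives of length $T$ covering at most $KT$ component-epochs. Dividing by $\mu KH$ and letting $H\to\infty$ proves (c). □

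## Appendix D. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** A finite MDP has an average-optimal stationary policy, and its long-run averages exist (Puterman, 2014). Let $f_K(\rho)=J_1^*/K$, and let $\nu_K$ be the rate of groups per component under such a policy. Evaluating that policy at the set-up costs $\rho+h$ and $\rho-h'$ gives
$$\frac{f_K(\rho+h)-f_K(\rho)}h\le\nu_K\le\frac{f_K(\rho)-f_K(\rho-h')}{h'} .$$
For large $\rho$, the limit points of $f_K(\rho)$ are the numbers $c_f-v(\alpha)-\Gamma(\rho)$. Under Theorem 2(b), take $h'=\rho/2$ and let $h$ be a sufficiently large multiple of $\rho$. Under Theorem 3, take $h'=1$ and $h=\rho$. □

**Proof of Proposition 1.** Fix $i\le\bar m$ and $a\in\{0,1\}$. By the moment bound in the proof of Lemma 3, the average $K^{-1}\sum_kc(x_i^k,a)$ has standard deviation at most $\sigma_i/\sqrt K$. Its mean differs from the infinite-line mean by at most $2\kappa iq_i/K$. Summing over $i$ and $a$ gives
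$$\mathbf E\max_{m\le\bar m}|\hat S(m)-S(m)|\le C/\sqrt K .$$
Moving all mass from periods $m>\bar m$ to $\bar m$ preserves feasibility in (1). It changes the objective by at most $C\sum_{i\ge\bar m}q_i\le C/K$.

Since $\sum_mr_m\le1$, the vertex found by the algorithm has expected true objective at least $v(\alpha)-C/\sqrt K$. It has at most two nonzero coordinates. By (B.1), its expected long-run cost is at most $K(c_f-v(\alpha))+C(\sqrt K+\rho)$. Theorem 2(a) and (C.5) give the two claims. □
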